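# A Short Proof of Confidence Intervals for the Return Process in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Bernstein-type confidence interval of Anonymous [2026] for the return process in discounted Markov Decision Processes with continuous state and action spaces. The assumptions and constants are unchanged. The proof rests on Taylor's formula for $x\log x$ and one application of the Cauchy–Schwarz inequality. It invokes no concentration inequality, estimates no moment generating function, and has no parameter to tune. The Azuma-type interval of the same work follows from the same computation with one more line.

## 1 INTRODUCTION

An agent deployed in a Markov Decision Process (MDP) often experiences only one trajectory. The value function gives the mean of its return, while a confidence interval (CI) says how far the realized return can be from this prediction. Sayedana et al. [2024] obtained finite-time CIs of Azuma type for finite MDPs. Anonymous [2026], which we call the *source paper*, extends them to continuous spaces and possibly unbounded value functions (its Theorem 1). Its main new result is a Bernstein-type CI that also uses the conditional variance of the value function (its Theorem 2).

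The source paper writes the centered return as a martingale and then quotes the Azuma–Hoeffding inequality and the inequality of Freedman [1975]. The difficulty lies in these two results. Each is usually proved by estimating the exponential function, propagating an exponential moment through time, and choosing a parameter in the resulting tail bound.

We take another route. We fix an event and follow its conditional probability as the trajectory is revealed. The mean of the centered return on the event is governed by the increments of this probability. A weighted sum of their squares can be computed exactly, and Cauchy–Schwarz then gives both CIs. The argument builds on devices of Bolley and Villani [2005] and Neyman [2013], as explained in Section 4.2.

**Contributions:** We prove Theorems 1 and 2 of the source paper together, at full strength and from first principles. The proof also bounds the conditional mean of the centered return on any event determined by the trajectory.

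**Notation:** We write $S_{0:t}$ for $(S_0,\dots,S_t)$ and $\mathbf 1_B$ for the indicator of an event $B$. Logarithms are natural. Relations between random variables hold almost surely.

## 2 PROBLEM FORMULATION

### 2.1 DESCRIPTION OF THE MODEL

Consider an MDP with state space $\mathcal S\subseteq\mathbb R^{d}$, action space $\mathcal A\subseteq\mathbb R^{d'}$, transition kernel $P$, reward $r$, and discount factor $\gamma\in(0,1)$. The initial state may have any distribution. Fix a policy $\pi:\mathcal S\to\mathcal A$, and write $\mathbb E_\pi[\,\cdot\,|s]$ and $\mathbb V_\pi[\,\cdot\,|s]$ for the mean and variance over a next state $S_+\sim P_\pi(\cdot|s):=P(\cdot|s,\pi(s))$. Since $\pi$ is fixed, we omit it from superscripts. The return process is

$$R_T:=\sum_{t=0}^{T-1}\gamma^t r(S_t,\pi(S_t)).$$

**Assumption 1.** *The value function $V$ of $\pi$ exists and solves the Bellman equation*

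$$V(s)=r(s,\pi(s))+\gamma\,\mathbb E_\pi[V(S_+)|s],\qquad s\in\mathcal S. \tag{1}$$

### 2.2 STATISTICS OF THE VALUE FUNCTION

Call a state *reachable* if each of its open neighborhoods is visited with positive probability, and let $\mathscr R$ be the set of reachable states. Define

$$K:=\sup_{s\in\mathscr R}\ \operatorname*{ess\,sup}_{s'\sim P_\pi(\cdot|s)}\big|V(s')-\mathbb E_\pi[V(S_+)|s]\big|,\qquad \bar\sigma:=\sup_{s\in\mathscr R}\sqrt{\mathbb V_\pi[V(S_+)|s]}.$$

**Assumption 2.** *The statistic $K$ is finite.*

These two assumptions say exactly that $\pi$ belongs to the class $\Pi_K$ of the source paper. Neither $r$ nor $V$ needs to be bounded.

## 3 MAIN RESULTS

Define the centered return

$$D_t:=R_t-\big(V(S_0)-\gamma^tV(S_t)\big).$$

Fix a horizon $T\ge1$ and let $h_T:=\sum_{t=1}^T\gamma^{2t}=\frac{\gamma^2-\gamma^{2T+2}}{1-\gamma^2}$. For $\ell\ge0$, define the nondecreasing function

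$$w(\ell):=\min\left\{K\sqrt{2h_T\ell},\ \ \sqrt{2\bar\sigma^2h_T\ell+\Big(\frac{K\ell}{3}\Big)^2}+\frac{K\ell}{3}\right\}. \tag{2}$$

**Theorem 1** (Anonymous, 2026, Theorems 1 and 2). *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\Big|R_T-\big(V(S_0)-\gamma^TV(S_T)\big)\Big|\le w\Big(\log\frac2\delta\Big).$$

Appendix B.2 contains the proof.

The first entry of (2) is the Azuma-type bound (6) of the source paper. The second is its Bernstein-type bound (7), with $\bar\sigma$ moved under the square root so that $\bar\sigma=0$ is allowed.

Theorem 1 is an immediate consequence of the next statement, which says that only a rare event can shift the mean of $D_T$ by much.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Every event $B\in\sigma(S_{0:T})$ of probability $p>0$ satisfies*

$$\big|\mathbb E[D_T\mid B]\big|\le w\Big(\log\frac1p\Big).$$

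Appendix B.1 contains the proof.

**Remark 1.** The source paper deduces its CIs for the limiting return, bounded value functions, linear MDPs, and estimated value functions from the two bounds in Theorem 1. Those deductions are unaffected. Its sub-Gaussian CI (Theorem 3 there) has a different hypothesis and its own direct proof, and we do not revisit it.

## 4 DISCUSSION ON THE RESULTS

### 4.1 COMPARISON OF THE PROOFS

The shortest complete proof of Theorem 1 that we know from earlier work joins the martingale decomposition to the exponential-moment method. Compact versions of that method appear in Foster and Rakhlin [2023, Appendix A.1.3] and Keevash [2024, Section 8]. For the constant $1/3$, see Boucheron et al. [2013, Chapter 2]. The Bernstein-type CI then requires:

1. an estimate such as $e^x\le1+x+\frac{x^2}{2(1-c/3)}$ for $|x|\le c<3$;
2. a bound on the conditional moment generating function of each increment;
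3. an induction or supermartingale argument to combine these bounds;
4. Markov's inequality and a suitable choice of the exponential parameter.

The Azuma-type CI requires a different estimate, Hoeffding's lemma, followed by steps 3 and 4 again.

Our proof shares three routine steps with this route: using the Bellman equation, solving a quadratic inequality, and adding the two tails. It replaces steps 1–4 and Hoeffding's lemma by the identity (6) and the Cauchy–Schwarz inequality (7). No elementary function has to be estimated, and the constant $1/3$ appears as the mean of the weight in Taylor's remainder. The two CIs come from two one-line bounds on the same sum.

### 4.2 RELEVANT WORK

**Martingale Decomposition:** The observation (3) that the centered return has martingale increments is not new. It is used by Sayedana et al. [2024] and by the source paper, and it is the discounted form of the classical Poisson-equation decomposition.

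**Entropy and Conditioning:** Proving concentration by conditioning on an event and paying $\log(1/p)$ in relative entropy goes back to Csiszár [1984] and Marton [1986]. Neyman [2013, Section 4.1] telescopes $x\log x$ along a nonnegative martingale and bounds its variation through Pinsker's inequality. The Azuma half of our argument is essentially a weighted form of that bound. Variance-sensitive entropy bounds appear in Talebi and Maillard [2018] and, on path space, in Balsubramani [2026]. Their Bernstein-type bounds are derived from estimates of a moment generating function.

**Weighted Pinsker Inequalities:** Pairing Taylor's remainder for $x\log x$ with Cauchy–Schwarz is the device used for two probability measures by Bolley and Villani [2005]; see also Villani [2009, Theorem 22.10]. It is a relative of the proof of Pinsker's inequality by Kemperman [1969]. Bolley and Villani close their estimate with an exponential moment of the weight. We apply the device to all time steps at once and close it by (9), which bounds the extra term by the quantity being estimated. This step produces Bernstein's quadratic directly. We are not aware of an earlier proof that proceeds in this way.

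## 5 CONCLUSION

The Azuma-type and Bernstein-type CIs for the discounted return follow from one entropy identity and one use of Cauchy–Schwarz. The argument keeps the assumptions and constants of the source paper and removes its reliance on the Azuma–Hoeffding and Freedman inequalities.

## References

Anonymous. Confidence intervals for the return process in Markov decision processes. Submitted to the 42nd Conference on Uncertainty in Artificial Intelligence, 2026.

Akshay Balsubramani. Information on trajectories: martingales and random times. arXiv:2608.20337, 2026.

François Bolley and Cédric Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Annales de la Faculté des Sciences de Toulouse*, 14(3):331–352, 2005.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

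Imre Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *The Annals of Probability*, 12(3):768–793, 1984.

Dylan J. Foster and Alexander Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

David A. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3(1):100–118, 1975.

Peter Keevash. A short proof of the existence of designs. arXiv:2411.18291, 2024.

J. H. B. Kemperman. On the optimum rate of transmitting information. *The Annals of Mathematical Statistics*, 40(6):2156–2177, 1969.

Katalin Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3):445–446, 1986.

Abraham Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 26:557–567, 2013. arXiv:1208.3164.

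Borna Sayedana, Peter E. Caines, and Aditya Mahajan. Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551, 2024.

Mohammad Sadegh Talebi and Odalric-Ambrym Maillard. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. In *Algorithmic Learning Theory*, 2018. arXiv:1803.01626.

Cédric Villani. *Optimal Transport: Old and New*. Springer, 2009.

# Proofs of the Results

## A PRELIMINARIES

### A.1 INCREMENTS OF THE CENTERED RETURN

Let $\mathcal F_0$ be the trivial σ-field and let $\mathcal F_t:=\sigma(S_{0:t})$ for $t\ge1$. We have $D_0=0$, and (1) gives

$$\begin{aligned}Y_t:=D_t-D_{t-1}&=\gamma^{t-1}\big(r(S_{t-1},\pi(S_{t-1}))-V(S_{t-1})\big)+\gamma^tV(S_t)\\&=\gamma^t\big(V(S_t)-\mathbb E_\pi[V(S_+)|S_{t-1}]\big).\end{aligned} \tag{3}$$

All states of the trajectory lie in $\mathscr R$ almost surely, because the complement of $\mathscr R$ is covered by countably many open sets that are almost surely never visited. The Markov property and the definitions of $K$ and $\bar\sigma$ therefore yield

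$$\mathbb E[Y_t|\mathcal F_{t-1}]=0,\qquad |Y_t|\le\gamma^tK,\qquad \mathbb E[Y_t^2|\mathcal F_{t-1}]\le\gamma^{2t}\bar\sigma^2. \tag{4}$$

For $t=1$, condition on $S_0$ and then average.

### A.2 TAYLOR'S FORMULA

Let $\varphi(x):=x\log x$ with $\varphi(0):=0$, so that $\varphi''(x)=1/x$. Let $U$ be independent of the trajectory, with density $2(1-u)$ on $(0,1)$. Then $\mathbb E[U]=1/3$. For $a>0$ and $b\ge0$, Taylor's formula with integral remainder reads

$$\varphi(b)-\varphi(a)-\varphi'(a)(b-a)=\frac12\,\mathbb E\left[\frac{(b-a)^2}{a+U(b-a)}\right]. \tag{5}$$

At the endpoint $b=0$, both sides equal $a$.

## B PROOF OF MAIN RESULTS

### B.1 PROOF OF PROPOSITION 1

*Proof.* Put $\ell:=\log(1/p)$ and

$$p_t:=\mathbb P(B|\mathcal F_t),\qquad \Delta_t:=p_t-p_{t-1},\qquad q_t:=p_{t-1}+U\Delta_t.$$

Thus $p_0=p$, $p_T=\mathbf 1_B$, and $\mathbb E[\Delta_t|\mathcal F_{t-1}]=0$. By (4), we have $\mathbb E[Y_t\mathbf 1_B]=\mathbb E[Y_tp_t]=\mathbb E[Y_t\Delta_t]$. Hence

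$$\big|\mathbb E[D_T\mid B]\big|\le m:=\frac1p\sum_{t=1}^T\mathbb E|Y_t\Delta_t|,$$

and it suffices to show that $m\le w(\ell)$.

**Step 1: An identity.** Where $p_{t-1}=0$, we have $p_t=\Delta_t=q_t=0$, and we read $\Delta_t^2/q_t$ as $0$. Elsewhere $q_t>0$, and we apply (5) with $a=p_{t-1}$ and $b=p_t$. The linear term has mean zero. (It is integrable because $\mathbb E[\,|\Delta_t|\mid\mathcal F_{t-1}]\le2p_{t-1}$ and $x\varphi'(x)$ is bounded on $(0,1]$.) Taking expectations, summing over $t$, and using $\varphi(\mathbf 1_B)=0$, we get

$$\sum_{t=1}^T\mathbb E\Big[\frac{\Delta_t^2}{q_t}\Big]=2\,\mathbb E\big[\varphi(p_T)-\varphi(p_0)\big]=2p\ell. \tag{6}$$

**Step 2: Cauchy–Schwarz.** Applied jointly to the sum and the expectation, it gives

$$(pm)^2\le\sum_{t=1}^T\mathbb E\Big[\frac{\Delta_t^2}{q_t}\Big]\cdot\sum_{t=1}^T\mathbb E[Y_t^2q_t]=2p\ell\sum_{t=1}^T\mathbb E[Y_t^2q_t]. \tag{7}$$

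We bound the last sum by (4) in two ways, using first $\mathbb E[q_t]=p$ and then $\mathbb E[U]=1/3$:

$$\sum_{t=1}^T\mathbb E[Y_t^2q_t]\le pK^2h_T, \tag{8}$$

$$\sum_{t=1}^T\mathbb E[Y_t^2q_t]=\sum_{t=1}^T\mathbb E[Y_t^2p_{t-1}]+\frac13\sum_{t=1}^T\mathbb E[Y_t^2\Delta_t]\le p\,\bar\sigma^2h_T+\frac K3\,pm. \tag{9}$$

Substituting into (7) and dividing by $p^2$ gives

$$m^2\le2K^2h_T\ell\qquad\text{and}\qquad m^2\le2\bar\sigma^2h_T\ell+\frac{2K\ell}{3}\,m.$$

The second inequality says that $(m-K\ell/3)^2\le2\bar\sigma^2h_T\ell+(K\ell/3)^2$. Hence $m\le w(\ell)$. □

### B.2 PROOF OF THEOREM 1

*Proof.* Let $\epsilon:=w(\log(2/\delta))$, and let $B$ be either $\{D_T>\epsilon\}$ or $\{D_T<-\epsilon\}$. If $p:=\mathbb P(B)$ exceeded $\delta/2$, Proposition 1 would give

$$\epsilon<\big|\mathbb E[D_T\mid B]\big|\le w\Big(\log\frac1p\Big)\le w\Big(\log\frac2\delta\Big)=\epsilon,$$

which is impossible. Each of the two events therefore has probability at most $\delta/2$, and $\mathbb P(|D_T|>\epsilon)\le\delta$. □
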